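# A Short Proof of Self-Concordance in Horizontal and Vertical Decomposition of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear program

$$\text{Maximize } c^Tx \ \text{ subject to } Ax=a,\ Bx=b,\ x\ge 0$$

in $n$ variables. Suppose that it is strictly feasible, that its equality constraints are linearly independent, and that $\{x>0: Bx=b\}$ is bounded. Relaxing $Ax=a$ with a multiplier $w$ and adding a logarithmic barrier of weight $t>0$ gives a primal value function $\tilde f^p(t,w)$ and a dual one $\tilde f^d(t,w)$. Kojima, Megiddo, Mizuno and Shindoh proved that each forms a strongly self-concordant family. We give a short, self-contained proof with the same assumptions and the same constants. The second derivative along a line is a weighted sum of squares, and its relative rate of change is bounded by that of the weights. This one inequality gives both third-order estimates. No inverse matrix or projection is computed, and no theorem on self-concordant functions is used.

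## 1. Introduction.

This paper gives a simpler proof of the main theorem of Kojima, Megiddo, Mizuno and Shindoh [2], on which their analysis of interior-point decomposition rests. Given $A\in R^{m\times n}$, $B\in R^{k\times n}$, $a\in R^m$, $b\in R^k$ and $c\in R^n$, the underlying primal-dual pair is

$$\begin{array}{llll}
\mathcal P^* & \text{Maximize} & c^Tx & \text{subject to } Ax=a,\ Bx=b,\ x\ge 0,\\
\mathcal D^* & \text{Minimize} & a^Tw+b^Ty & \text{subject to } A^Tw+B^Ty-z=c,\ z\ge 0.
\end{array}$$

Put

$$\begin{aligned}
Q_{++}&=\{x\in R^n: Bx=b,\ x>0\},\\
P_{++}&=\{x\in Q_{++}: Ax=a\},\\
D_{++}(w)&=\{(y,z)\in R^k\times R^n: z=A^Tw+B^Ty-c,\ z>0\}.
\end{aligned}$$

Every result below is stated under the three hypotheses of [2]:

(A) The set $P_{++}$ is bounded and not empty.

(B) The set $Q_{++}$ is bounded and not empty.

(C) The $m+k$ rows of $A$ and $B$ are linearly independent.

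For $t>0$, $w\in R^m$, $y\in R^k$ and positive vectors $x,z\in R^n$, write

$$\begin{aligned}
f^p(t,w,x)&=c^Tx-w^T(Ax-a)+t\sum_{j=1}^n\ln x_j,\\
f^d(t,w,y,z)&=a^Tw+b^Ty-t\sum_{j=1}^n\ln z_j.
\end{aligned}$$

Horizontal and vertical decomposition follow, as $t$ decreases, the minimizer in $w$ of the respective functions

$$\tilde f^p(t,w)=\max\{f^p(t,w,x): x\in Q_{++}\}, \tag{1}$$

$$\tilde f^d(t,w)=\min\{f^d(t,w,y,z): (y,z)\in D_{++}(w)\}. \tag{2}$$

We prove the following statements, all due to [2].

(a) Both functions are $C^\infty$ in $(t,w)$, and $\tilde f^d-\tilde f^p=nt(1-\ln t)$.

(b) For fixed $t$, they have a positive definite Hessian in $w$ and a unique minimizer.

(c) Each forms a strongly self-concordant family in the sense of Nesterov and Nemirovskii [7], with
$$\alpha(t)=t,\qquad \gamma(t)=\mu(t)=1,\qquad \xi(t)=\frac{\sqrt n}{t},\qquad \eta(t)=\frac{\sqrt n}{2t}.$$

Statement (c) is the main theorem, called feature (d) and Theorem 5.4 in [2]. Its difficulty lies in bounding the change of the Hessian with $w$ and with $t$. We reduce both bounds to the speed of the vector with coordinates $\ln(x_j/z_j)$, where $x$ and $z$ come from the optimizers in (1) and (2). That speed can be found without solving for the derivatives of $x$ and $z$.

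Section 2 fixes notation, and Section 3 proves (a). Section 4 proves (b) and the key inequality, Theorem 4.3. Section 5 reads off (c). The only outside tools are elementary calculus, including Lagrange multipliers and the implicit function theorem, and the Cauchy–Schwarz inequality.

The proof in [2] solves the differentiated optimality system for the Jacobians of the optimizers and expresses the Hessian through a projection matrix. Its appendix then differentiates a projected vector in two separate calculations, one for $w$ and one for $t$. Zhao [10] and Mehrotra and Özevin [4] proved analogous theorems for recourse functions of stochastic programs. To our knowledge their arguments also pass through closed formulas for the Hessian, in which the derivative of the scaling matrix is then estimated.

Necoara and Suykens [5, Lemmas 3.3–3.5], building on Zhao [11], treat more general convex programs. They obtain the estimate in $w$ by quoting the theorem on Legendre transforms of self-concordant functions [7, Theorem 2.4.1]. For the estimate in $t$, they differentiate a partitioned-inverse formula and apply the trilinear form of the self-concordance inequality. For a linear objective and barrier parameter $n$, this yields the weaker value $\eta(t)=(2\sqrt n+1)/(2t)$. The same value appears in the recent analysis of an augmented Lagrangian in [9]. The proof below needs none of these calculations or quoted results, but it is written only for linear programs.

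Its ingredients are familiar separately. Theorems 3.1 and 4.2 use standard central-path arguments [2, 3], included for completeness. The cancellation in Theorem 4.3 (i) is an instance of the envelope principle. That principle also lies behind the self-concordance of partial minima [6, Theorem 5.1.11] and the dependence of the energy of an electrical network on its resistances [1]. Theorem 4.3 (ii) uses the fact that orthogonal primal and dual directions have a sum and a difference of equal length. This is a standard device in primal-dual methods [8], and it underlies inequality (7) of [2]. The contribution here is to combine these ideas so that the matrix calculations become unnecessary.

## 2. Notation.

The norm $\|\cdot\|$ is Euclidean, $e=(1,\dots,1)^T\in R^n$, and $R_{++}$ is the set of positive numbers. The logarithm of a positive vector is taken coordinatewise. For functions of two real variables $(t,s)$:

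$$\begin{array}{ll}
\partial_t,\ \partial_s & \text{are the partial derivatives},\\
g' & \text{is short for } \partial_s g,\\
\partial & \text{stands for either } \partial_t \text{ or } \partial_s.
\end{array}$$

## 3. Optimality and Duality.

**Theorem 3.1.** *For each $(t,w)\in R_{++}\times R^m$, the system*

$$Bx=b,\qquad z=A^Tw+B^Ty-c,\qquad x_jz_j=t\ \ (j=1,\dots,n),\qquad x>0 \tag{3}$$

*has exactly one solution $(x,y,z)$, and this solution is a $C^\infty$ function of $(t,w)$. The maximum (1) is attained at $x$, the minimum (2) is attained at $(y,z)$, and*

$$\tilde f^d(t,w)-\tilde f^p(t,w)=nt(1-\ln t).$$

*In particular, $\tilde f^p$ and $\tilde f^d$ are $C^\infty$.*

*Proof:* On the bounded set $Q_{++}$, the function $f^p(t,w,\cdot)$ is strictly concave and tends to $-\infty$ when a coordinate tends to $0$. So it has a unique maximizer. This is the point of $Q_{++}$ at which the gradient equals $B^Ty$ for some $y$. With $z_j=t/x_j$, that condition is (3), and $y$ is unique by (C).

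Let $(\Delta x,\Delta y,\Delta z)$ lie in the kernel of the Jacobian of the equations (3) with respect to $(x,y,z)$. Then $B\Delta x=0$, $\Delta z=B^T\Delta y$ and $\Delta x_j=-(x_j/z_j)\Delta z_j$, so

$$0=\Delta x^T\Delta z=-\sum_{j=1}^n (x_j/z_j)(\Delta z_j)^2.$$

Hence $\Delta z=0$ and $\Delta x=0$, and (C) gives $\Delta y=0$. The implicit function theorem now shows that the solution is $C^\infty$.

Finally, every $(\bar y,\bar z)\in D_{++}(w)$ satisfies

$$f^d(t,w,\bar y,\bar z)-f^p(t,w,x)=\sum_{j=1}^n\bigl(x_j\bar z_j-t\ln(x_j\bar z_j)\bigr).$$

The function $r-t\ln r$ takes its least value $t(1-\ln t)$ at $r=t$. The sum is therefore at least $nt(1-\ln t)$, with equality at $(\bar y,\bar z)=(y,z)$. ∎

## 4. Derivatives.

Fix $w,h\in R^m$. From now on $x,y,z$ denote the solution of (3) at the point $(t,w+sh)$, regarded as functions of $(t,s)\in R_{++}\times R$. Define

$$\phi(t,s)=\tilde f^p(t,w+sh),\qquad u=(\ln x)',\qquad d_j=x_j/z_j\quad (j=1,\dots,n).$$

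Differentiating the linear equations in (3) gives

$$B\,\partial x=0,\qquad z'=A^Th+B^Ty',\qquad \partial z'=B^T\partial y',\qquad \partial_tz=B^T\partial_ty. \tag{4}$$

By the first of these, $x'$ and $\partial_tx$ are orthogonal to the range of $B^T$. The other three then give

$$(x')^Tz'=h^TAx',\qquad (x')^T\partial z'=0,\qquad (\partial_tx)^T\partial_tz=0. \tag{5}$$

Differentiating $x_jz_j=t$ in $s$ gives

$$x_j'=-d_jz_j',\qquad\text{or equivalently}\qquad (\ln z)'=-u. \tag{6}$$

**Theorem 4.1.**

(i) *$\phi'=h^T(a-Ax)$ and $\partial_t\phi=e^T\ln x$.*

(ii) *$\displaystyle \phi''=\sum_{j=1}^n d_j(z_j')^2=t\|u\|^2$.*

*Proof:* (i) Apply the chain rule to $\phi=f^p(t,w+sh,x)$. The gradient of $f^p$ in $x$ is $B^Ty$, which is orthogonal to $\partial x$. Only the explicit dependence on $s$ and $t$ remains, and it gives the two formulas.

(ii) By (i) and (5), $\phi''=-h^TAx'=-\sum_j x_j'z_j'$. By (6), the term $-x_j'z_j'$ equals both $d_j(z_j')^2$ and $x_jz_ju_j^2=tu_j^2$. ∎

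**Theorem 4.2.** *For each $t>0$, the function $\tilde f^p(t,\cdot)$ has a positive definite Hessian everywhere and exactly one minimizer.*

*Proof:* If $h\ne0$, then $z'=A^Th+B^Ty'\ne0$ by (C). Hence $\phi''>0$ by Theorem 4.1 (ii), and the Hessian is positive definite.

It remains to find a stationary point. By (A), the function $c^Tx+t\sum_j\ln x_j$ has a maximizer $\hat x$ on $P_{++}$, for the reason given in the proof of Theorem 3.1. Put $\hat z_j=t/\hat x_j$. There are Lagrange multipliers $\hat w,\hat y$ with $c+\hat z=A^T\hat w+B^T\hat y$, so $(\hat x,\hat y,\hat z)$ solves (3) at $(t,\hat w)$. By Theorem 4.1 (i), the gradient of $\tilde f^p(t,\cdot)$ at $\hat w$ is $a-A\hat x=0$. ∎

The next theorem is the key step. When the sum $\sum_j d_j(z_j')^2$ is differentiated, only the weights $d_j$ contribute.

**Theorem 4.3.**

(i) *$|\partial\phi''|\le\|\partial\ln d\|\,\phi''$, both for $\partial=\partial_s$ and for $\partial=\partial_t$.*

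(ii) *$\|\partial_s\ln d\|=2\|u\|$ and $\|\partial_t\ln d\|=\sqrt n/t$.*

*Proof:* (i) By Theorem 4.1 (ii),

$$\partial\phi''=\sum_{j=1}^n(\partial\ln d_j)\,d_j(z_j')^2+2\sum_{j=1}^n d_jz_j'\,\partial z_j'.$$

The second sum is $-(x')^T\partial z'$ by (6), so it vanishes by (5). In the first sum, the numbers $d_j(z_j')^2$ are nonnegative and add up to $\phi''$, while $|\partial\ln d_j|\le\|\partial\ln d\|$. This proves (i).

(ii) Since $\ln d=\ln x-\ln z$, (6) gives $\partial_s\ln d=2u$. The vectors $\partial_t\ln x$ and $\partial_t\ln z$ have inner product $(\partial_tx)^T\partial_tz/t$, which is $0$ by (5). Their difference is therefore as long as their sum:

$$\|\partial_t\ln d\|=\|\partial_t(\ln x+\ln z)\|=\|(\partial_t\ln t)\,e\|=\frac{\sqrt n}{t}.\qquad ∎$$

## 5. Self-Concordance.

The following definition combines Definitions 5.1 and 5.2 of [2] for $C^\infty$ functions, which meet the differentiability requirements there automatically.

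**Definition 5.1.** Let $F$ be a $C^\infty$ function on $R_{++}\times R^m$, and let $\alpha,\xi,\eta$ be positive continuous functions on $R_{++}$. The family $\{F(t,\cdot):t>0\}$ is *globally self-concordant* with parameters $\alpha,\xi,\eta$ when two conditions hold.

- Each $F(t,\cdot)$ has a positive definite Hessian everywhere and a unique minimizer.
- For all $w,h\in R^m$, the function $\phi(t,s)=F(t,w+sh)$ satisfies, at $s=0$ and for all $t>0$,

$$|\phi'''|\le 2\alpha(t)^{-1/2}(\phi'')^{3/2}, \tag{7}$$

$$|\partial_t\phi'|\le \xi(t)\,\alpha(t)^{1/2}(\phi'')^{1/2}, \tag{8}$$

$$|\partial_t\phi''|\le 2\eta(t)\,\phi''. \tag{9}$$

Inequalities (7)–(9) are those required of a strongly self-concordant family in [7, Definition 3.1.1] when $\gamma=\mu=1$. The closedness of level sets required there holds because $F$ is continuous on all of $R_{++}\times R^m$. Thus the next theorem contains statement (c) of the Introduction.

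**Theorem 5.2** (Kojima, Megiddo, Mizuno and Shindoh [2]). *Under (A), (B) and (C), the families $\{\tilde f^p(t,\cdot):t>0\}$ and $\{\tilde f^d(t,\cdot):t>0\}$ are globally self-concordant with*

$$\alpha(t)=t,\qquad \xi(t)=\frac{\sqrt n}{t},\qquad \eta(t)=\frac{\sqrt n}{2t}.$$

*Proof:* By Theorem 3.1, the two functions are $C^\infty$ and differ by a function of $t$ alone. Such a difference affects neither condition of Definition 5.1, so it is enough to treat $\tilde f^p$.

The first condition is Theorem 4.2. For the second, Theorem 4.1 (ii) gives $\|u\|=(\phi''/t)^{1/2}$. Theorem 4.3 then yields

$$|\phi'''|\le 2\|u\|\,\phi''=2t^{-1/2}(\phi'')^{3/2}\qquad\text{and}\qquad|\partial_t\phi''|\le\frac{\sqrt n}{t}\,\phi'',$$

which are (7) and (9). Differentiating $\partial_t\phi=e^T\ln x$ in $s$ and applying the Cauchy–Schwarz inequality gives

$$|\partial_t\phi'|=|e^Tu|\le\sqrt n\,\|u\|=\frac{\sqrt n}{t}\,t^{1/2}(\phi'')^{1/2},$$

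which is (8). ∎

Since the parameters are exactly those of [2], Theorem 5.2 can replace Theorem 5.4 there with no change to the Newton step rules or iteration bounds derived from it.
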